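# The optimal efficiency of derivative-free methods for systems of nonlinear equations when arithmetic is counted

Claude

*Autonomous unpublished manuscript*

**Abstract**

The largest Ostrowski efficiency of derivative-free methods is determined for $C^2$ systems of $n$ nonlinear equations whose Jacobian is nonsingular on a bounded level set. The system is a black box, one evaluation costs $C_F\ge n$, and one exact algebraic operation on real numbers costs 1. It is shown that, as $n\to\infty$ and $C_F/n\to\infty$, the optimal efficiency is asymptotic to $\log\min\{n,\sqrt{C_F}\}/(nC_F)$. For $C_F=O(n)$ this expression is correct within a constant factor. It is attained by a randomized, globally convergent hybrid method. The matching bound holds for all deterministic or randomized methods in this model, with unlimited memory. In particular, the order of the secant method cannot be reached without $n^{2-o(1)}$ operations per evaluation.

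*Keywords:* Nonlinear systems; Efficiency; Block Krylov method; Direct search method; Algebraic complexity

*AMS classification:* 65H10; 65Y20; 68Q17

## 1. Introduction

This paper concerns the work needed to solve a system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

from values of $F$ alone. The classical measure is the efficiency of Ostrowski [17]: an iteration of order $\tau$ and cost $W$ has efficiency $(\log\tau)/W$. The cost has two parts, the evaluations of $F$ and the arithmetic done between them.

Bellavia, Gasparo and Macconi [1] studied the balance between these parts. Their Partially Updated Switching-Method (PUS-Method) combines a direct search with a secant iteration that renews $k$ columns of a difference Jacobian at a time. They choose $k$ to maximize the efficiency for a given cost $C_F$ of one evaluation, and find that the best choice changes when $C_F$ reaches the order $n^2$. This raises the question of how large the efficiency can be over all methods, and whether the threshold $n^2$ belongs to the problem or only to their linear algebra.

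When arithmetic is ignored, Shamanskii-type methods [4] reach the efficiency $(1+o(1))\log n/(nC_F)$. So does the secant method if its points stay in general position [16]. Both use at least of the order of $n^2$ operations per evaluation in their standard forms. The known bounds on the order of arbitrary methods, from Brent, Winograd and Wolfe [5] to the recent proof of the Kung–Traub conjecture [7], count evaluations only. The same is true of the lower bounds for linear systems in [9].

Here both costs are counted. For the problems and methods specified in Sections 3 and 4, the optimal efficiency is shown to satisfy

$$E^*(n,C_F)=(1+o(1))\,\frac{\log\min\{n,\sqrt{C_F}\}}{n\,C_F}\qquad(n\to\infty,\ C_F/n\to\infty). \tag{2}$$

The threshold $n^2$ is therefore intrinsic. Moreover, with $O(n^\alpha)$ operations per evaluation, $1\le\alpha\le2$, the best order per $n$ evaluations is $n^{\alpha/2+o(1)}$.

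The method attaining (2) is described and analysed in Sections 2–4. It adapts the block Krylov representation of an inverse which Eberly, Giesbrecht, Giorgi, Storjohann and Villard [10, 11] used for sparse integer systems, with rectangular blocks as in [8, 13].

The main contribution, in Sections 5 and 6, is the proof that no method does better. We differentiate an arbitrary fast computation and extract from it an approximate linear solver with few parameters and few matrix–vector products. We then prove that such solvers exist only for an exceptional set of matrices. Two ingredients have precedents: successive perturbations near the root are used in [5], and running many instances against the same stored data is a familiar device in time–space trade-offs [6]. The new difficulty is that the stored data are real numbers of unlimited precision, while the solver is only approximate.

All results concern exact arithmetic, with the accuracy tending to zero for fixed $n$. The number $C_F$ is the price of a black-box call; $F$ is not assumed to be given by a program of that length.

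## 2. The BKS-Method

As in [1], two schemes are combined: a fast local one and a search along the coordinate directions. The result will be called the BKS-Method (Block Krylov Switching-Method). The Euclidean norm and the spectral norm are denoted by $\|\cdot\|$, and $J$ is the Jacobian of $F$.

Let $M\ge2$, $s$ and $s'$ be positive integers, with $s$ dividing $s'$. Let $N$ be the least multiple of $s'$ with $N\ge n$, and put $q=N/s$, $q'=N/s'$. Let $U$ be the $N\times s$ matrix obtained by stacking $q$ copies of $I_s$, and define $U'$ likewise with $s'$. For an $N\times N$ matrix $B$ put

$$K=[U,BU,\dots,B^{q-1}U],\qquad L=[U',B^{\rm T}U',\dots,(B^{\rm T})^{q'-1}U']^{\rm T},\qquad H=LBK .$$

If $B$, $K$ and $L$ are nonsingular, then

$$B^{-1}=KH^{-1}L. \tag{3}$$

The matrix $H$ is block Hankel, with blocks $U'^{\rm T}B^{i+j+1}U$, and is obtained from $s(q+q'-1)$ products $Bv$. Multiplying a vector by $L$ takes $q'-1$ such products. Multiplying by $K$ takes $q-1$, by Horner's rule. No product with $B^{\rm T}$ is needed.

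We apply (3) to

$$B=D\,\operatorname{diag}(PJ,I_{N-n})\,D, \tag{4}$$

where $P$ is a permutation matrix and $D$ is diagonal and nonsingular. Then $J^{-1}b$ consists of the first $n$ entries of $DB^{-1}D(Pb,0)$. At a point $x$ with $\varepsilon=\|F(x)\|>0$, each product $Jv$, $v\ne0$, is replaced by

$$\frac{\|v\|}{\varepsilon}\Big[F\Big(x+\varepsilon\frac v{\|v\|}\Big)-F(x)\Big]. \tag{5}$$

The resulting approximation to $J^{-1}b$ is denoted by $S(b)$.

Initially $P=I$, $D=I$ and $\kappa=1$. One iteration is as follows.

0. Given $x^{(i)}$, $P$, $D$, $\kappa$.
1. Set $\varepsilon=\|F(x^{(i)})\|$. If $\varepsilon=0$, stop.
2. Compute $H$ by (5) at $x^{(i)}$ and invert it in structured form (see Section 4). If this fails, go to step 5.
3. Set $\xi_0=x^{(i)}$ and $\xi_{j+1}=\xi_j-S(F(\xi_j))$ for $j=0,\dots,M-1$.
4. If $\|F(\xi_M)\|\le\min\{\varepsilon/2,\varepsilon^M\}$ and $\|\xi_M-x^{(i)}\|\le\sqrt\varepsilon$, set $x^{(i+1)}=\xi_M$ and go to step 7.
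5. Set $h=1/\kappa$ and increase $\kappa$ by one. Let $x^{(i+1)}$ minimize $\|F\|$ among $x^{(i)}$ and the $2n$ points $x^{(i)}\pm he_j$.
6. Let $P$ be the permutation given by Gaussian elimination with partial pivoting on the matrix with columns $[F(x^{(i)}+he_j)-F(x^{(i)})]/h$. Draw the diagonal of $D$ uniformly from $[1,2]^N$.
7. End of iteration.

An iteration that passes the test in step 4 is called successful.

## 3. Convergence results

Let $\mathcal F_n$ be the class of problems $(F,x^{(0)})$ satisfying the following assumptions:

(i) $F$ is twice continuously differentiable on $\mathbb R^n$.

(ii) The level set $\{x:\|F(x)\|\le\|F(x^{(0)})\|\}$ is bounded.

(iii) $J(x)$ is nonsingular on this level set.

The set $X$ of solutions of (1) is then finite and nonempty.

The first lemma is essentially the result on block projections in [11]. A short proof is included.

**Lemma 3.1.** *Let $A$ be an $N\times N$ matrix with nonzero leading principal minors $\gamma_1,\dots,\gamma_N$, and let $B=DAD$. Then $K$ and $L$ are nonsingular for almost every diagonal $D$.*

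**Proof.** By transposition it is enough to treat $K$. Since $\det K$ is a polynomial in $D$, one good choice of $D$ suffices.

Take $D=\operatorname{diag}(\tau,\dots,\tau^N)$ and let $\tau\to0$. The $k$th compound matrix of $B$, divided by $\tau^{k(k+1)}$, tends to $\gamma_k$ times the coordinate projector onto $e_1\wedge\dots\wedge e_k$. Hence the eigenvalues of $B$ satisfy $\lambda_k\sim(\gamma_k/\gamma_{k-1})\tau^{2k}$, where $\gamma_0=1$. Further, the right and left invariant subspaces of $\lambda_1,\dots,\lambda_k$ tend to $\operatorname{span}(e_1,\dots,e_k)$. Therefore $B=R\operatorname{diag}(\lambda_k)R^{-1}$ with $R\to I$.

Expand $\det(R^{-1}K)$ along its $q$ blocks of columns. The terms are

$$\pm\prod_{j=0}^{q-1}\Big(\det(R^{-1}U)_{I_j}\prod_{k\in I_j}\lambda_k^{\,j}\Big),$$

where $I_0,\dots,I_{q-1}$ is a partition of the rows into sets of size $s$. The product of eigenvalues has the lowest power of $\tau$ for exactly one partition, in which $I_{q-1},\dots,I_0$ are consecutive intervals. Its determinants tend to 1 and all the others are bounded. So the sum is nonzero for small $\tau$. □

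**Theorem 3.2.** *Under assumptions* (i)–(iii) *the BKS-Method stops at, or converges to, a point $x^*\in X$.*

**Proof.** The residual norms do not increase, and they tend to zero if infinitely many iterations are successful.

Otherwise all late iterations use step 5. If the residuals stayed away from zero, so would the gradients of $f=\frac12\|F\|^2$, by (ii) and (iii). Step 5 would then decrease $f$ by a fixed multiple of $1/\kappa$ for all large $\kappa$, which is impossible.

Thus the distance from $x^{(i)}$ to $X$ tends to zero. So do the steps $x^{(i+1)}-x^{(i)}$, and $X$ is finite. □

**Theorem 3.3.** *Under assumptions* (i)–(iii), *with probability one only finitely many iterations are unsuccessful. Hence $\|F(x^{(i+1)})\|\le\|F(x^{(i)})\|^M$ for all large $i$.*

**Proof.** Call a pair $(x^*,P)$, $x^*\in X$, admissible if $PJ(x^*)$ has nonzero leading principal minors. There are finitely many such pairs. By Lemma 3.1 there is a set $\mathcal D$ of positive probability on which $K^{-1}$ and $L^{-1}$, formed from (4) with $J=J(x^*)$, are uniformly bounded for all of them.

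Let $(x^*,P)$ be admissible, let $D\in\mathcal D$, and let $x^{(i)}$ be close to $x^*$. Then $\|x^{(i)}-x^*\|=O(\varepsilon)$, so (5) equals $J(x^*)v+O(\varepsilon\|v\|)$. The computed $H$ has error $O(\varepsilon)$ and is nonsingular. By (3),

$$S(b)=J(x^*)^{-1}b+O(\varepsilon\|b\|).$$

Inductively $\|\xi_j-x^*\|=O(\varepsilon^{j+1})$. The iteration is therefore successful once $\varepsilon$ is small enough.

Suppose that step 6 is performed infinitely often. Its difference matrices $\tilde J$ tend to $J(x^*)$. In the factorization $P\tilde J=L_0R_0$ we have $\|L_0\|\le n$, hence $\|R_0^{-1}\|\le n\|\tilde J^{-1}\|$. The pivots are thus bounded away from zero, and $(x^*,P)$ is eventually admissible. With probability one, infinitely many of the draws of $D$ lie in $\mathcal D$. After a sufficiently late one every iteration is successful, a contradiction. □

## 4. Implementation and efficiency

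We now specify the competing methods. A *method* executes a sequence of instructions of two kinds:

- an operation $+,-,\times,/,\sqrt{\ }$ or a sign test, applied to stored numbers or real constants, at cost 1;
- an evaluation of $F$ at a vector of stored numbers, at cost $C_F$.

All results remain stored free of charge. The next instruction and its operands may depend in any way on the outcomes of earlier tests. A randomized method is a random choice of such a method, independent of $F$.

Let $e(w)$ be the least distance from $X$ of the points evaluated within total cost $w$. The efficiency of a run is

$$\liminf_{w\to\infty}\frac1w\log^+\log^+\frac1{e(w)}. \tag{6}$$

For an iteration of exact order $\tau$ and cost $W$ this is $(\log\tau)/W$, the measure used in [1]. Let $E^*(n,C_F)$ be the supremum of the efficiencies that a single method guarantees, with probability one, on every problem in $\mathcal F_n$.

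**Theorem 4.1.** *There are absolute constants $n_0,c_0$ such that, for $n\ge n_0$, $C_F\ge n$ and $\nu=\min\{n,\sqrt{C_F}\}$,*

$$\frac{\log\nu-c_0\log\log n}{n\,(C_F+c_0n)}\ \le\ E^*(n,C_F)\ \le\ \frac{\log\nu+c_0\log\log n}{n\,C_F}. \tag{7}$$

*The BKS-Method guarantees the left-hand side.*

**Proof of the left inequality.** We use the following result of Morf [15] and Bitmead and Anderson [2], in the randomized form given in [13]. Let $H$ be a nonsingular $N\times N$ matrix and $Z$ the lower shift matrix. Suppose that $H-ZHZ^{\rm T}$ is given as a sum of $\beta$ matrices of rank one. Then, after $O(\beta^2N\log^3N)$ operations, each product $H^{-1}b$ costs $O(\beta N\log^2N)$ operations. The preprocessing succeeds with probability one when its random parameters have a continuous distribution.

After permuting rows and columns, our $H$ is an $s'\times s$ array of Toeplitz matrices. Hence $H-ZHZ^{\rm T}$ is supported on $s'$ rows and $s$ columns, and $\beta\le2s'$.

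Choose

$$\ell=\lceil\log n\rceil,\qquad M=\lfloor\nu/\ell^4\rfloor,\qquad s=\ell M,\qquad s'=\ell^2M .$$

Then $N\le n(1+\ell^{-2})$. The number of evaluations in a successful iteration is at most

$$(s+M)(q+q'-1)\le N(1+1/\ell)^2=n\,(1+O(1/\ell)). \tag{8}$$

Each evaluation is accompanied by $O(n)$ operations. Including the work on $H$, the number of operations is

$$O(n^2+nM^2\ell^7)=O(n^2+nC_F/\ell). \tag{9}$$

A successful iteration therefore costs at most $W=nC_F(1+O(1/\ell))+O(n^2)$. By Theorem 3.3 the efficiency is at least $(\log M)/W$, as required. □

The right inequality is proved in Section 6. For comparison, the efficiency established in [1] with a full QR-factorization is $O(n^{-3})$ for every $k$. When $C_F=O(n)$, the optimum has the order $(\log n)/n^2$.

The theorem can also be stated without a price for evaluations. Define the order per evaluation $\rho$ by letting $\log\rho$ be (6), with $w$ counting evaluations only.

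**Corollary 4.2.** *Fix $\alpha\in[1,2]$ and a sufficiently large constant $c_1$. Consider methods that in the long run perform at most $c_1n^\alpha$ operations per evaluation. The supremum of the orders per evaluation that they guarantee on $\mathcal F_n$ satisfies*

$$\log\rho=\Big(\frac\alpha2+o(1)\Big)\frac{\log n}{n}\qquad(n\to\infty).$$

**Proof.** By (8) and (9), the BKS-Method with the parameters for $C_F=n^\alpha$ attains this value. Conversely, give evaluations the price $C_F=n^\alpha\log n$. A method of order $\rho$ then has efficiency at least $(\log\rho)/(C_F+c_1n^\alpha)$, and the right inequality of (7) applies. □

The secant order, the root of $\rho^{n+1}=\rho^n+1$ greater than 1, has $\log\rho\sim(\log n)/n$. By the corollary it requires $n^{2-o(1)}$ operations per evaluation.

## 5. Linear systems with stored information

A *scheme with $T$ parameters and $m$ products* is a list of real polynomial maps $\Phi_1,\dots,\Phi_m$ defining vectors of $\mathbb R^n$ by

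$$v_i=\Phi_i(g,\theta,Y,Av_1,\dots,Av_{i-1}),\qquad i=1,\dots,m. \tag{10}$$

Here $A$ is an $n\times n$ matrix, $g\in\mathbb R^n$ is a right-hand side, and $v_m$ is the proposed solution of $Av=g$. The vector $\theta\in\mathbb R^T$ may be chosen with full knowledge of $A$. The vector $Y$ may have any fixed length, but is chosen before $A$.

Fix an integer $c\le n$. Let $\mathcal S(\delta,Y)$ be the set of $A\in[-2,2]^{n\times n}$ for which there exist $\theta$ and a subspace of dimension $c$ such that

$$\|Av_m-g\|\le\delta\quad\text{for all $g$ in this subspace with }\|g\|\le1 .$$

**Theorem 5.1.** *Let $2m\le c$ and $8Tm<c^2$. For every scheme there are $C,a>0$ such that the Lebesgue measure of $\mathcal S(\delta,Y)$ is at most $C\delta^a$, for all $Y$ and all $\delta\in(0,1)$.*

Formula (3) shows that $Tm=O(n^2)$ suffices for an exact solution, so for $c=n$ the condition has the right order.

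Approximate schemes can store more than $T$ numbers' worth of solutions. For small $t$, the single vector $\theta=A^{-1}(b_1+tA^{-1}(b_2+\cdots))$ approximates $A^{-1}b_1$. One product then gives $(A\theta-b_1)/t\approx A^{-1}b_2$, and so on. The next lemma allows us to control such effects. The commutative algebra in its proof can be found in [12].

**Lemma 5.2.** *Let $\mathcal R$ be a domain with a given finite set of generators over $\mathbb C$, whose fraction field $\mathcal K$ has transcendence degree $d+1$. Let $\mathfrak p$ be a prime ideal containing $t\neq0$. Let $\zeta_1,\dots,\zeta_k$ be generators that are algebraically independent modulo $\mathfrak p$.*

*Then there are generators $\zeta_{k+1},\dots,\zeta_d$ and a discrete non-Archimedean absolute value on $\mathcal K$ with the following properties:*

(a) *$|t|<1$, and $|\varphi|\le1$ for $\varphi\in\mathcal R$.*

(b) *If $\partial$ is a $\mathbb C$-derivation of $\mathcal K$ with $\partial t=0$ and $|\partial\zeta_i|\le1$ for all $i$, then $|\partial\varphi|\le|\varphi|$ for all $\varphi\in\mathcal K$.*

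**Proof.** Let $\mathfrak q\subset\mathfrak p$ be a prime ideal minimal over $t$. By Krull's principal ideal theorem it has height one, so $\mathcal R/\mathfrak q$ has transcendence degree $d$. Complete $\zeta_1,\dots,\zeta_k$ by generators to a transcendence basis $\zeta$ of $\mathcal R/\mathfrak q$. Localize the normalization of $\mathcal R$ at a prime above $\mathfrak q$. This gives a discrete valuation ring, and (a) holds.

The valuation ring contains $\mathbb C(\zeta)$, and its residue field is algebraic over $\mathbb C(\zeta)$. Let $\Bbbk$ be the algebraic closure of $\mathbb C(\zeta)$. By completion and Hensel's lemma, $\mathcal K$ embeds as a valued field over $\mathbb C(t,\zeta)$ in $\Bbbk((t^{1/e}))$, for some $e\geq1$.

Let $\partial_i$ be $\partial/\partial\zeta_i$, acting on these series coefficientwise. It does not increase absolute values. The derivations $\partial$ and $\sum_i(\partial\zeta_i)\partial_i$ agree on $\mathbb C(t,\zeta)$, hence on its algebraic extension $\mathcal K$. This proves (b). □

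We also use quantifier elimination, semialgebraic choice [3], and three standard facts. The constants depend only on the cube and on the number and degrees of the defining polynomials, not on their coefficients.

(S1) A semialgebraic subset of a cube that contains no ball of radius $\varrho$ has measure at most $C\varrho$. Indeed, it lies within distance $\varrho$ of an algebraic hypersurface of bounded degree, and the bound of [18] on the volume of such neighbourhoods applies.

(S2) A semialgebraic function $\varphi$ on a subset $\Sigma$ of a cube is differentiable at almost every point of $\Sigma$, and $\int_\Sigma\|\nabla\varphi\|\le C\sup_\Sigma|\varphi|$. Indeed, it has a bounded number of continuous monotone pieces on each line parallel to an axis.

(S3) Let $\varphi(A,\delta)$ be semialgebraic on $\Omega\times(0,1)$, where $\Omega$ is a ball. After shrinking $\Omega$, there are integers $e,h\ge1$ such that $t^h\varphi(A,t^e)$ extends analytically across $t=0$. This is Puiseux's theorem with parameters. It applies near any $A$ where the leading coefficient and discriminant of a square-free equation for $\varphi$ are powers of $\delta$ times nonvanishing functions.

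**Proof of Theorem 5.1.** Put $r=\lfloor c/(2m)\rfloor$. Then $r\ge c/(4m)$, so

$$c-T/r>c/2\ge rm. \tag{11}$$

*Step 1: a limiting family of solvers.* Let $\varrho(\delta)$ be the supremum, over all $Y$, of the radii of balls contained in $\mathcal S(\delta,Y)$. This function is semialgebraic and nondecreasing. If it tends to zero with $\delta$, it is $O(\delta^a)$ for some $a>0$, and (S1) proves the theorem.

Suppose it does not. By compactness of the cube there is a fixed ball $\Omega$ such that, for each $\delta$, we have $\Omega\subset\mathcal S(\delta,Y(\delta))$ for some $Y(\delta)$. Choose semialgebraically $Y(\delta)$, the parameters $\theta(A,\delta)$, and an $n\times c$ matrix $Q(A,\delta)$ whose columns are an orthonormal basis of the subspace.

Apply (S3) with $\delta=t^e$, and regard these as functions of $t$. Then $Y$ is a convergent Laurent series, while $t^h\theta$ and the bounded matrix $Q$ are analytic at $t=0$. For $g=Qz$ with $\|z\|<1$ we have $Av_m-g=O(t)$. The scheme is polynomial, so this remains true when the series of $Y$ is truncated at a high enough order. We may therefore assume that $Y$ is a Laurent polynomial in $t$.

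*Step 2: choosing one of $r$ right-hand sides.* Now treat $t$ and the entries of $A,\theta,g_1,\dots,g_r$ as indeterminates. Their field of rational functions $\mathcal K$ has transcendence degree $d+1$ over $\mathbb C$, where $d=n^2+T+rn$. Run (10) on each $g_j$, with the same $\theta$ and $Y(t)$, and put

$$f_j=\big(Av_m(g_j)-g_j\big)/t\in\mathcal K^n .$$

Let $\mathcal R$ be generated by $t$ and the entries of $A$, $t^h\theta$, and all the $g_j$ and $f_j$.

Substitute $\theta=\theta(A,t)$ and $g_j=Q(A,t)z_j$. Every generator becomes analytic at $t=0$. Setting $t=0$ then gives a homomorphism from $\mathcal R$ to the analytic functions of $(A,z_1,\dots,z_r)$. Its kernel is a prime ideal $\mathfrak p$ containing $t$.

Some $c$ rows of $Q(A,0)$ are independent for $A$ in an open set. Hence the entries of $A$, together with the corresponding $c$ entries of each $g_j$, are algebraically independent modulo $\mathfrak p$.

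Lemma 5.2 completes these $n^2+rc$ elements to a list $\zeta$ by adding $T+r(n-c)$ generators. So for some $j$, at most $n-c+T/r$ entries of $f_j$ are in the list. Renumber so that $j=r$, and write $g=g_r$.

*Step 3: the contradiction.* Give $\mathcal K^n$ the maximum norm, denoted by $|\cdot|$. Over a discrete valuation ring, every subspace of $\mathcal K^n$ becomes a coordinate subspace after an isometric change of basis.

List the vectors (10) of the $r$ runs, in order, as $v_1,\dots,v_{rm}$. Let $V_i$ be the span of the first $i$ of them. Since $g=Av_{rm}-tf_r$, we have $\operatorname{dist}(g,AV_{rm})<1$. Let $i\ge(r-1)m$ be the least index with $\operatorname{dist}(g,AV_i)<1$, and write

$$g=Ax+\eta,\qquad x\in V_i,\quad|\eta|<1. \tag{12}$$

For $u\in\mathcal K^n$ we define a derivation $\partial_u$ of $\mathcal K$, linear in $u$. It annihilates $t,\theta,g_1,\dots,g_{r-1}$, and acts on $A$ and $g$ as follows.

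- If $i=(r-1)m$, put $\partial_uA=0$ and $\partial_ug=u$.
- If $i>(r-1)m$, then $\operatorname{dist}(x,V_{i-1})\ge1$, because $i$ is minimal and the entries of $A$ have absolute value at most 1. Choose a row vector $\lambda$ with $|\lambda|\le1$, $\lambda V_{i-1}=0$ and $|\lambda x|\ge1$. Put $\partial_uA=u\lambda$ and $\partial_ug=0$.

In both cases, induction in (10) shows that $\partial_u$ annihilates $v_1,\dots,v_i$ and $f_1,\dots,f_{r-1}$. In the second case, note that $v_i$ is formed before the product $Av_i$ is used.

Require also that $\partial_u$ annihilate the entries of $f_r$ in the list $\zeta$. These are at most $n-c+T/r$ linear conditions on $u$. By (11), their solution space has dimension greater than $rm\ge\dim AV_i$. Comparing the reductions of the two spaces over the residue field, we find a solution with

$$|u|=\operatorname{dist}(u,AV_i)=1 .$$

For this $u$, Lemma 5.2(b) applies and gives $|\partial_u\eta|<1$.

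Finally differentiate (12). Since $\partial_u$ annihilates $v_1,\dots,v_i$, we have $\partial_ux\in V_i$. Therefore

$$\operatorname{dist}\big(\partial_ug-(\partial_uA)x,\ AV_i\big)<1 .$$

The vector on the left is $u$ in the first case and $-(\lambda x)u$ in the second. Both have distance at least 1 from $AV_i$, a contradiction. □

## 6. Optimality results

**Theorem 6.1.** *Let $C_F\ge n$, let $1\le c<n$ be an integer, and put*

$$\mu=\min\big\{n,\ \lceil11\,n\sqrt{C_F}/c\rceil\big\},\qquad W=(n-c)\,C_F .$$

*There is a random $C^2$ map $F:\mathbb R^n\to\mathbb R^n$, with $\|J(x)-I\|\le\frac12$ for all $x$, such that every method satisfies, with probability one,*

$$\limsup_{w\to\infty}\frac1w\log^+\log^+\frac1{e(w)}\le\frac{\log(4\mu+2)}{W}. \tag{13}$$

**Proof.** By conditioning on its random choices, we may assume that the method is deterministic. Constants $C$ and $a$ may depend on $n$, $c$ and $C_F$, but not on the index $l$ below.

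*Step 1: the random map.* Put $\varepsilon_{l+1}=\varepsilon_l^{4\mu+2}$, with $\varepsilon_1>0$ small in terms of $n$. Let $\chi$ be a $C^2$ function equal to 1 on $(-\infty,1]$, equal to 0 on $[4,\infty)$, and polynomial in between. Choose independently

- $A$, with $A-I$ uniform in $[-1/(4n),1/(4n)]^{n\times n}$;
- $G_1,G_2,\dots$, uniform in $[-1,1]^{n\times(n+1)}$.

Let $F_0(x)=Ax$. Given $F_{l-1}$ and its zero $b_l$, define

$$F_l(x)=F_{l-1}(x)+\varepsilon_l^3\,\chi(\|z\|^2)\,G_l\hat z,\qquad z=\frac{x-b_l}{\varepsilon_l},\quad\hat z=(1,z)\in\mathbb R^{n+1}. \tag{14}$$

The added term has first derivatives $O(\varepsilon_l^2)$ and second derivatives $O(\varepsilon_l)$. So $F_l$ converges in $C^2$ to a map $F$, and all the Jacobians are within $\frac12$ of $I$. Each of these maps therefore has exactly one zero, and $\|b_{l+1}-b_l\|\le2\sqrt n\,\varepsilon_l^3$.

Let $\Omega_l$ be the open ball with centre $b_l$ and radius $2\varepsilon_l$. Both $\Omega_{l+1}$ and the zero $x^*$ of $F$ lie within distance $\varepsilon_l$ of $b_l$. Moreover, $F=F_{l-1}$ outside $\Omega_l$.

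Let $Z_k$ be $\varepsilon_k^2$ times the last $n$ columns of $G_k$, and put

$$A_l=F_l'(b_{l+1})=A+Z_1+\dots+Z_l .$$

Given $x$, let $k\le l$ be the largest index with $x\in\Omega_k$, or $k=1$ if there is none. Then

$$F_l'(x)=A_l-(Z_k+\dots+Z_l)+\sigma Z_k+(\text{a matrix of rank at most one}), \tag{15}$$

where $\sigma$ is a scalar. The matrices $Z_k$ are independent of $A$.

*Step 2: reduction to one stage.* Let $w_l$ be the cost spent before the first evaluation in $\Omega_l$. We shall prove

$$\Pr\{w_l<\infty,\ w_{l+1}<w_l+W\}\le C\,l^n\varepsilon_l^{\,a}. \tag{16}$$

These bounds are summable. By the Borel–Cantelli lemma, $w_l\ge lW-O(1)$ with probability one. Since $e(w)\ge\varepsilon_l$ for $w\le w_l$, this gives (13).

To prove (16), write $\varepsilon=\varepsilon_l$ and assume $w_l<\infty$. The run up to cost $w_l$ is determined by $A,G_1,\dots,G_{l-1}$. Continue it with $F_l$ in place of $F$; the two runs agree until a point of $\Omega_{l+1}$ is evaluated. Let $x_1,x_2,\dots$ be the points whose evaluation begins at a cost in $[w_l,w_l+W)$. There are at most $n-c$ of them.

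Let $\hat z_j$ and $\hat z_*$ be the vectors in (14) for $x=x_j$ and $x=b_{l+1}$. Put

$$V_i=\operatorname{span}(\hat z_1,\dots,\hat z_i),\qquad d_i=\operatorname{dist}(\hat z_*,V_i).$$

Then $d_0\ge1$, whereas $x_i\in\Omega_{l+1}$ implies $d_i\le2\varepsilon_{l+1}/\varepsilon<\varepsilon^{4\mu}$.

Divide $[w_l,w_l+W)$ into $\mu$ equal intervals, and group the evaluations by the interval in which they begin. If the event in (16) occurs, then for some $p\le\mu$ the $p$th group $x_{i+1},\dots,x_{i'}$ satisfies

$$d_i\ge\varepsilon^{4p-4},\qquad d_{i'}<\varepsilon^{4p}. \tag{17}$$

*Step 3: a derivative bound.* Fix $A,G_1,\dots,G_{l-1}$. Classify the values of $G_l$ by the outcomes of the tests in this stage, and by the polynomial piece of $F_l$ used at each $x_j$. There are at most $Cl^n$ classes. The classes, and all numbers computed in the stage as functions of $G_l$, are semialgebraic of complexity bounded independently of $l$. Numbers stored before the stage enter only as coefficients.

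On each class write

$$\hat z_*=\sum_{j\le i'}\alpha_j\hat z_j+\eta,\qquad\|\eta\|=d_{i'}, \tag{18}$$

with semialgebraic $\alpha_j$ and $\eta$. Apply (S2) and Markov's inequality to $\eta$ on the set where (17) holds. After excluding an event of probability at most $Cl^n\varepsilon$, we may assume that $G_l$ is interior to its class, that all these functions are differentiable there, and that

$$\|\eta'(G_l)\|\le\varepsilon^{4p-1}. \tag{19}$$

Here variations of $G_l$ are measured in the Frobenius norm.

*Step 4: extracting a linear solver.* Let $y$ be the unit vector orthogonal to $V_i$ with $y^{\rm T}\hat z_*=d_i$. For $g\in\mathbb R^n$, let a dot denote the derivative with respect to $G_l$ in the direction $gy^{\rm T}$. All such derivatives are linear in $g$.

This direction annihilates $\hat z_1,\dots,\hat z_i$. By induction, every number computed before the evaluation at $x_{i+1}$ has derivative zero. In particular $\dot x_j=0$ for $j\le i+1$.

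On the other hand, differentiating $F_l(b_{l+1})=0$ gives

$$\dot z_*=-\varepsilon^2d_i\,A_l^{-1}g .$$

The linear map $g\mapsto(\dot\alpha_1,\dots,\dot\alpha_{i'})$ has a kernel of dimension at least $c$. For $g$ in this kernel, differentiate (18) and use (17), (19) and $\|A_l\|\le2$. We obtain

$$\|A_lv-g\|\le\frac{2\,\varepsilon^{4p-1}}{\varepsilon^2d_i}\|g\|\le2\varepsilon\|g\|,\qquad\text{where}\quad v=-\frac1{\varepsilon^3d_i}\sum_{j=i+2}^{i'}\alpha_j\dot x_j. \tag{20}$$

If $\mu=n$, each interval is shorter than $C_F$. Then $i'=i+1$ and $v=0$, which contradicts (20). This proves (16) in that case.

*Step 5: counting parameters.* Let $\mu<n$. From the beginning of the evaluation at $x_{i+1}$ to that of the evaluation at $x_{i'}$, the method performs at most $W/\mu$ operations and $q\le n/\mu$ evaluations. We compute $v$ from $g$ by differentiating these instructions in turn.

For an arithmetic operation, the derivative of the result is a linear combination of the derivatives of its operands. This needs two parameters. (A square root equal to zero is at a local minimum, so its derivative is zero.)

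For an evaluation, the derivative of the result is $F_l'(x_j)\dot x_j$ plus a scalar multiple of $g$. By (15) this needs one product with $A_l$, at most $2n+2$ parameters, and the two matrices $Z_k+\dots+Z_l$ and $Z_k$. We put these matrices into $Y$.

The sum in (20) needs $q$ further parameters. Thus $v$ is the last vector of a scheme (10) for the matrix $A_l$, with

$$m=q+1\le\frac{2n}\mu,\qquad T\le\frac{2W}\mu+q(2n+3)\le\frac{7nC_F}\mu .$$

Since $\mu\ge11n\sqrt{C_F}/c$, we have $2m\le c$ and $8Tm\le112\,n^2C_F/\mu^2<c^2$. By (20), $A_l\in\mathcal S(2\varepsilon,Y)$.

The scheme belongs to a finite list independent of $l$. Now condition on $G_1,\dots,G_l$. There are at most $l^n$ possibilities for $Y$ for each scheme, and $A_l$ is uniform on a cube of fixed size inside $[-2,2]^{n\times n}$. By Theorem 5.1, the probability that $A_l$ lies in one of the corresponding sets is at most $Cl^n\varepsilon^a$. Together with Step 3, this proves (16). □

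**Proof of the right inequality in Theorem 4.1.** The maps of Theorem 6.1 satisfy (i)–(iii) for every starting point. By Fubini's theorem, for each randomized method there is one such map on which (13) holds with probability one. Take $c=\lceil n/\log n\rceil$. Then $\mu=O(\nu\log n)$ and $W=nC_F(1-O(1/\log n))$, so

$$E^*(n,C_F)\le\frac{\log\nu+\log\log n+O(1)}{nC_F}.\qquad\square$$

In conclusion, (7) determines the optimal efficiency asymptotically whenever $C_F/n\to\infty$. For $C_F=O(n)$ it leaves a constant factor open. The BKS-Method serves to show that the bound is attained: its matrices $K$ and $L$ may be very ill-conditioned, and no claim is made about its behaviour in floating-point arithmetic.
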